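# Training Random One-hidden-layer ReLU Networks Requires Over-parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a one-hidden-layer ReLU teacher whose inputs are Gaussian and whose $K$ neurons are independent Gaussian vectors in $\mathbb R^d$. Assuming worst-case hardness of lattice problems, we determine how wide a student must be for polynomial-time training, whenever $K$ is polynomial in $d$ and at least a constant times $d\log d$. With unit output weights, no polynomial-time algorithm reaches a certain inverse-polynomial loss with $K+(1-\delta)d$ neurons, whereas $K+d$ neurons are known to suffice. With $q$ outputs, a freely trained output layer and $K\gtrsim qd\log d$, the threshold is $K+\min\{2q,d\}$. With unit output weights and exactly $K$ neurons, every efficient algorithm has loss at least $K^{-1-\delta}$ and constant relative parameter error. This holds even at widths where polynomially many samples determine the teacher.

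## 1 Introduction

A network often trains successfully only when it has more neurons than are needed to represent its target (Livni et al., 2014). The standard model for studying this effect has Gaussian inputs and labels produced by a teacher,

$$y_i=\sum_{j=1}^K\sigma(\mathbf w_j^{*\top}\mathbf x_i)+\epsilon_i,\qquad \mathbf x_i\sim N(\mathbf 0,\mathbf I_d),\qquad \sigma(z)=\max\{z,0\}.\tag{1.1}$$

Zhang, Yu, Wang and Gu (2018) proved that no extra neurons are needed when $\mathbf W^*=[\mathbf w_1^*,\dots,\mathbf w_K^*]$ has full column rank. In that case tensor initialization and gradient descent recover $\mathbf W^*$ with a student of width $K$, at a cost depending on the conditioning of $\mathbf W^*$. This requires $K\le d$. Recently, Zheng (2026) and Diakonikolas et al. (2026) gave polynomial-time algorithms for every teacher (1.1). Both return a model larger than the teacher, and Zheng's has $K+\min\{K,d\}$ neurons.

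Are the extra neurons needed? Spurious local minima (Safran and Shamir, 2018) cannot decide this, because a better initialization or a different algorithm might avoid them. Worst-case hardness cannot decide it for typical teachers. We prove that the extra neurons are needed by every efficient algorithm when the teacher is drawn at random. Our contributions, under a standard lattice assumption, are as follows.

- We find the number of extra neurons required for a random teacher with $K\gtrsim d\log d$. It is $(1-o(1))d$, so Zheng's bound is asymptotically optimal on typical instances. We also find the threshold for networks with several outputs and unrestricted weights in both layers. For one output, it is exactly two extra neurons.

- For the width-$K$ problem of Zhang et al. (2018), we show that efficient algorithms cannot bring the loss below $K^{-1-\delta}$, whatever polynomial number of samples they use. Empirical risk minimization is therefore hard on average.

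- We prove a statistical–computational gap for parameter recovery. When $K$ is a large constant times $d\log d$, polynomially many samples determine $\mathbf W^*$, yet every efficient estimator has constant relative error.

To our knowledge, these are the first lower bounds against all polynomial-time algorithms for a network with i.i.d. weights and independent Gaussian inputs.

Section 2 reviews earlier work, and Section 3 describes the model and our reduction. Section 4 states the results, Section 5 proves them from five lemmas, and Section 6 concludes. The appendices prove the lemmas.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\bar{\mathbf u}=\mathbf u/\|\mathbf u\|$. Logarithms are natural. Limits are taken as $d\to\infty$, and inequalities are asserted for large $d$. "With high probability" means with probability $1-o(1)$. A quantity is negligible if it is $d^{-\omega(1)}$. As is customary for continuous lattice problems, real numbers carry polynomially many bits, and exponentially small numerical errors are suppressed.

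## 2 Related Work

Recovery guarantees for teachers with linearly independent neurons include Zhong et al. (2017), Zhang et al. (2018) and Bakshi et al. (2019). For wider teachers, moment methods find each neuron only up to sign. Awasthi et al. (2021) handle this with two extra neurons and signed output weights. Diakonikolas et al. (2026) add a linear term. Zheng (2026) keeps the output weights positive and uses both orientations of at most $d$ neurons. The role of a linear term in the loss landscape is studied by Zimmermann et al. (2026).

Training is NP-hard on worst-case data (Blum and Rivest, 1989). Under Gaussian inputs, cryptographic hardness is known for specially constructed teachers (Chen et al., 2022; Li et al., 2024) and for small perturbations of such teachers (Daniely et al., 2023a). For random teachers, Daniely and Vardi (2020) proved hardness when the input distribution may depend on the teacher, and Das et al. (2019) proved statistical query bounds at growing depth. These learning lower bounds apply to hypotheses of any size. Our teachers are efficiently learnable, and the question is the width at which learning becomes possible.

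Our assumption is the hardness of continuous learning with errors (CLWE), introduced by Bruna et al. (2021) and related to ordinary LWE by Gupte et al. (2022). Lemma 5.4 is a version of the reduction of Bruna et al. to several hidden directions. Replacing a function by an indistinguishable one that loses information is an idea from cryptography (Peikert and Waters, 2008; Goldwasser et al., 2010).

The closest results are those of Vafa and Vaikuntanathan (2025), Bogdanov et al. (2025) and Gupte et al. (2024). They prove lattice hardness of finding integer or sparse approximate solutions to Gaussian linear systems that have many solutions. We need to go further in two ways. First, extra neurons let the learner use real coefficients on nearly $d$ vectors of its own choice, and also add a low-rank correction. Second, our recovery result concerns systems whose solution is unique.

## 3 Problem Setup and Reduction

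The teacher and a student of width $m$ are

$$f^*(\mathbf x)=\sum_{j=1}^K\mathbf b_j\,\sigma(\mathbf w_j^{*\top}\mathbf x),\qquad f(\mathbf x)=\sum_{i=1}^m\mathbf v_i\,\sigma(\mathbf u_i^\top\mathbf x),$$

where $\mathbf b_j,\mathbf v_i\in\mathbb R^q$ and the $\mathbf w_j^*$ are i.i.d. $N(\mathbf 0,\mathbf I_d/d)$. A learner receives independent examples $\mathbf x_i\sim N(\mathbf 0,\mathbf I_d)$ and $\mathbf y_i=f^*(\mathbf x_i)+\boldsymbol\epsilon_i$, with $\boldsymbol\epsilon_i\sim N(\mathbf 0,\nu^2\mathbf I_q)$. The population and empirical losses are

$$\mathcal L(f)=\mathbb E\|f(\mathbf x)-f^*(\mathbf x)\|^2,\qquad \widehat{\mathcal L}_N(f)=\frac1N\sum_{i=1}^N\|f(\mathbf x_i)-\mathbf y_i\|^2.$$

We treat two settings, each with a critical number $r^*$ of extra neurons.

- **Fixed output layer.** Here $q=1$ and all $\mathbf b_j=\mathbf v_i=1$, as in (1.1). Set $r^*=d$.
- **Trained output layer.** Here $1\le q\le d$, and the $\mathbf b_j$ are i.i.d. uniform on $\{\pm1\}^q$. The student weights may have any sign and magnitude. Set $r^*=\min\{2q,d\}$.

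Throughout, $K\ge2$ and, for an arbitrary constant $c$,

$$200\,qd\log K\le K\le d^{c},\qquad d^{-c}\le\nu\le d^{c}.\tag{3.1}$$

Probabilities are over the teacher, the data and the learner's coins.

Write $\mathbf w_j^*=s_j\mathbf a_j$, where the $\mathbf a_j$ are i.i.d. $N(\mathbf 0,\mathbf I_d/d)$ and $\mathbf s$ is independent and uniform on $\{\pm1\}^K$. Let $\mathbf A$ and $\mathbf B$ have columns $\mathbf a_j$ and $\mathbf b_j$. For $\mathbf t\in\{\pm1\}^K$, put $\mathbf S_{\mathbf t}=\sum_jt_j\mathbf b_j\mathbf a_j^\top$. Since $\sigma(z)=(|z|+z)/2$,

$$f^*(\mathbf x)=\frac12\sum_{j=1}^K\mathbf b_j|\mathbf a_j^\top\mathbf x|+\frac12\mathbf S_{\mathbf s}\mathbf x.\tag{3.2}$$

Thus the data depend on the $K$ signs only through one $q\times d$ matrix.

Let $\tau=K^{-c'}$ for a constant $c'>0$. Let $\widetilde{\mathbf a}_j$ be $\mathbf a_j$ rounded to the nearest point of $\tau\mathbb Z^d$, and set $\mathbf Y=\sum_js_j\mathbf b_j\widetilde{\mathbf a}_j^\top$. A *solver* is a polynomial-time algorithm with input $(\mathbf A,\mathbf B,\mathbf Y)$. Algorithm 1 turns a learner into a solver.

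---
**Algorithm 1** From a learner to a solver

**Input:** $\mathbf A,\mathbf B,\mathbf Y$; a learner that uses $N$ examples.

1. For $i\in[N]$, draw $\mathbf x_i,\boldsymbol\epsilon_i$ and set $\mathbf y_i=\frac12\sum_j\mathbf b_j|\widetilde{\mathbf a}_j^\top\mathbf x_i|+\frac12\mathbf Y\mathbf x_i+\boldsymbol\epsilon_i$.
2. Run the learner, stopping it at its time bound, to obtain a student $f$.
3. Apply one of the decoders in Section 5 to $(\mathbf A,f)$.

**Output:** the decoder's output, which includes a sign vector $\mathbf t$.

---

## 4 Main Theory

We first state the hardness assumption.

**Assumption 4.1** (CLWE). Let $\boldsymbol\theta$ be a uniformly random unit vector in $\mathbb R^k$, and let $\beta=k^{-c''}$ for any constant $c''>0$. A CLWE sample is

$$\big(\mathbf g,\ \sqrt k\,\boldsymbol\theta^\top\mathbf g+\beta\xi \bmod 1\big),\qquad \mathbf g\sim N(\mathbf 0,\mathbf I_k),\quad \xi\sim N(0,1).$$

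Given polynomially many samples, polynomial-size circuits have advantage $k^{-\omega(1)}$ in distinguishing them from samples whose second component is independent and uniform on $[0,1)$.

Bruna et al. (2021) gave a polynomial-time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP with approximation factor $\widetilde O(k/\beta)$. In their normalization our frequency is $\sqrt{2\pi k}$, which exceeds the required $2\sqrt k$. So Assumption 4.1 holds if either lattice problem is hard to approximate within polynomial factors for polynomial-size quantum circuits.

**Theorem 4.2.** Suppose Assumption 4.1 and (3.1) hold, and fix $\delta\in(0,1)$. In either setting, every polynomial-time learner that outputs a student of width

$$m\le K+(1-\delta)\,r^*$$

has $\mathcal L(f)>K^{-250/\delta^2}$ with high probability. This remains true if the learner is also given $\mathbf A$ and $\mathbf B$. It also remains true with $\nu=0$ if the teacher's weights are rounded to multiples of $K^{-c'}$, for any constant $c'\ge250/\delta^2$.

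The next lemma shows that the width cannot be improved. For a fixed output layer it is due to Zheng (2026). For a trained output layer it follows from standard tensor methods, as in Awasthi et al. (2021). Appendix B.1 gives the details.

**Lemma 4.3.** Suppose (3.1) holds. In either setting and for every constant $b$, some polynomial-time learner outputs a student of width at most $K+r^*$ that has $\mathcal L(f)\le K^{-b}$ with high probability.

**Remark 4.4.** Hence $r^*$ is, up to a factor $1-o(1)$, the number of extra neurons needed to reach arbitrary inverse-polynomial loss efficiently. For a trained output layer with constant $q$, the choice $\delta=1/(2q)$ gives the exact answer: $2q$ extra neurons suffice and $2q-1$ do not. The lower bound covers every efficient combination of initialization, optimizer and surrogate loss. It also covers training a wide network and then pruning it.

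The loss exponent in Theorem 4.2 is not optimized. At width $K$ we obtain much stronger bounds. For $\mathbf W\in\mathbb R^{d\times K}$, let $\operatorname{dist}(\mathbf W,\mathbf W^*)$ be the Frobenius distance minimized over column permutations.

**Theorem 4.5.** Suppose Assumption 4.1 and (3.1) hold, the output layer is fixed, and $\delta\in(0,1)$. Let a polynomial-time learner output a student $f$ with weights $\mathbf W\in\mathbb R^{d\times K}$. Then, with high probability,

$$\mathcal L(f)>K^{-1-\delta}\qquad\text{and}\qquad\operatorname{dist}(\mathbf W,\mathbf W^*)^2>K/200.$$

If moreover $K\le c_1d\log d$ for a constant $c_1$, then an estimator with polynomially many samples and unrestricted running time achieves $\operatorname{dist}(\mathbf W,\mathbf W^*)^2\le1/K$ with high probability.

**Remark 4.6.** Since $\|\mathbf W^*\|_F^2=(1+o(1))K$ with high probability, the parameter error is a constant fraction of the signal. In particular, the approach of Zhang et al. (2018) cannot be extended to these widths. No efficient initialization lands near $\mathbf W^*$, and no efficient width-$K$ estimator has error $\mathrm{poly}(K)\cdot d/N$.

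**Corollary 4.7.** Suppose Assumption 4.1 and (3.1) hold and the output layer is fixed. Let either $m=K$ and $\varepsilon=K^{-1-\delta}$, or $m\le K+(1-\delta)d$ and $\varepsilon=K^{-250/\delta^2}$. If $N$ is a sufficiently large polynomial in $d$, then the width-$m$ output of any polynomial-time algorithm satisfies $\widehat{\mathcal L}_N(f)>\widehat{\mathcal L}_N(f^*)+\varepsilon/4$ with high probability.

## 5 Proof of the Main Theory

A narrow student with small loss yields signs $\mathbf t$ for which $\mathbf S_{\mathbf t}$ nearly equals $\mathbf S_{\mathbf s}$, apart from what the extra neurons can correct. We examine such signs under two other laws of $\mathbf A$, both indistinguishable from the Gaussian law. Under the first, $\mathbf t$ must differ substantially from $\mathbf s$ on a random set of coordinates. Under the second, it cannot.

Set $\eta=K^{-20/\delta^2}$. For $F\subseteq[K]$, let $\mathbf P_F^\perp$ be the projection onto the orthogonal complement of $\{\mathbf a_j:j\in F\}$.

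**Definition 5.1.** Let $\mathbf t\in\{\pm1\}^K$ and $F\subseteq[K]$, and let $\boldsymbol\Pi$ be an orthogonal projection on $\mathbb R^q$ of rank $q-\rho$. The triple $(\mathbf t,F,\boldsymbol\Pi)$ is a *certificate* if one of the following holds.

(I) $|F|+\rho\le(1-\delta)d$, $\ \rho\le(1-\delta)q$, and $\|\boldsymbol\Pi(\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t})\mathbf P_F^\perp\|_F\le\eta$.

(II) $q=1$, $F=\emptyset$, $\rho=0$, and $\|\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t}\|_F\le K^{-\delta/3}$.

Call $\mathbf A$ *regular* if it has three properties:

- $1/2\le\|\mathbf a_j\|\le2$ for all $j$;
- $|\bar{\mathbf a}_j^\top\bar{\mathbf a}_l|\le1/2$ for all $j\ne l$;
- every submatrix with at most $(1-\delta)d$ columns has smallest singular value at least $K^{-3/\delta}$.

A Gaussian $\mathbf A$ is regular with high probability (Lemma C.1). The first two lemmas provide the decoders.

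**Lemma 5.2.** Let $\mathbf A$ be regular. If $f$ has width at most $K+(1-\delta)r^*$ and $\mathcal L(f)\le K^{-220/\delta^2}$, then a randomized polynomial-time algorithm with input $(\mathbf A,f)$ outputs a certificate of type (I) with high probability.

**Lemma 5.3.** Let $\mathbf A$ be regular and the output layer fixed. Suppose $f$ has width $K$ and $\mathcal L(f)\le\varepsilon=K^{-b}$ for a constant $b>1$. From $(\mathbf A,f)$ one can compute in polynomial time a sign vector $\mathbf t$ and an ordering of the student neurons such that

$$\sum_j\|\mathbf u_j-t_j\mathbf a_j\|^2\le\varepsilon\log^3K,\qquad\|\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t}\|_F^2\le K\varepsilon\log^3K.$$

We now define the two alternative laws. Put

$$k=\lceil d^{\delta/3}\rceil,\qquad n=d-k,\qquad\lambda=1/\sqrt{kd},$$

and choose the constant $c''$ so that $\beta=k^{-c''}\le K^{-3}\min\{\tau,\eta\}$. For independent standard Gaussians $G$ and $\xi$, let $\mu$ be the law of $G/\sqrt d$ conditioned on $(\sqrt kG+\beta\xi)\bmod1\in[0,\beta]$. This law is concentrated near $\lambda\mathbb Z$. Let $\mathbf Q=[\mathbf Q_1,\mathbf Q_2]$ be a Haar orthogonal matrix with $\mathbf Q_1\in\mathbb R^{d\times n}$. Let $J$ be the set formed by $32d$ independent uniform draws from $[K]$.

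- Under $\mathbb P_0$, the columns of $\mathbf A$ are i.i.d. $N(\mathbf 0,\mathbf I_d/d)$.
- Under $\mathbb P_1$, given $\mathbf Q$, the columns are independent with $\mathbf Q^\top\mathbf a_j\sim\mu^{\otimes n}\otimes N(\mathbf 0,\mathbf I_k/d)$.
- Under $\mathbb P_2$, the matrix is drawn as under $\mathbb P_1$, and the columns in $J$ are then replaced by fresh $N(\mathbf 0,\mathbf I_d/d)$ vectors.

In every case $\mathbf B$ and $\mathbf s$ are drawn independently as before, and the solver sees only $(\mathbf A,\mathbf B,\mathbf Y)$. We call the columns generated from $\mu$ *lattice columns*.

**Lemma 5.4.** Under Assumption 4.1, polynomial-size circuits have negligible advantage in distinguishing the laws of $\mathbf A$ under $\mathbb P_0$ and $\mathbb P_1$. Moreover, with high probability, every coordinate of $\mathbf Q_1^\top\mathbf a_j$ is within $\beta d$ of $\lambda\mathbb Z$ for every lattice column $\mathbf a_j$.

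For a solver with output $(\mathbf t,F,\boldsymbol\Pi)$, let $D=\{j\notin F:t_j\ne s_j\}$. Define three events:

- $\mathcal E$: $\max_j\|\mathbf a_j\|\le2$, and the output is a certificate.
- $\mathcal R$: $\max_j\|\mathbf a_j\|\le2$, and $\mathbf t$ agrees with $\mathbf s$ in at least $5K/8$ coordinates.
- $\mathcal S$: the vectors $\{\mathbf b_j:j\in D\cap J\}$ span $\mathbb R^q$.

**Lemma 5.5.** For every solver, $\mathbb P_1(\mathcal R)\to0$ and $\mathbb P_1(\mathcal E\setminus\mathcal S)\to0$.

**Lemma 5.6.** For every solver, $\mathbb P_2(\mathcal E\cap\mathcal S)\to0$.

We can now prove the theorems.

*Proof of Theorem 4.2.* We first show that every solver satisfies

$$\mathbb P_0(\mathcal E)\to0\qquad\text{and}\qquad\mathbb P_0(\mathcal R)\to0.\tag{5.1}$$

Given $\mathbf A$, a distinguisher can draw $\mathbf B,\mathbf s,J$, compute $\mathbf Y$, run the solver and check all three events. Lemmas 5.4 and 5.5 therefore give $\mathbb P_0(\mathcal R)\to0$ and $\mathbb P_0(\mathcal E\setminus\mathcal S)\to0$.

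A second distinguisher replaces the columns in $J$ by fresh Gaussian vectors before computing $\mathbf Y$. This leaves $\mathbb P_0$ unchanged and turns $\mathbb P_1$ into $\mathbb P_2$. Lemmas 5.4 and 5.6 then give $\mathbb P_0(\mathcal E\cap\mathcal S)\to0$, which proves (5.1).

Now take a learner as in the theorem. By (3.2), Algorithm 1 generates examples from the rounded teacher $\widetilde f^*$ with neurons $s_j\widetilde{\mathbf a}_j$. Since $\sigma$ is 1-Lipschitz,

$$\big(\mathbb E\|f^*-\widetilde f^*\|^2\big)^{1/2}\le K\sqrt{qd}\,\tau\le K^2\tau.$$

In the noisy case, choose $c'$ so that $NK^4\tau^2/\nu^2\to0$. Given $(\mathbf A,\mathbf B,\mathbf s)$, the Kullback–Leibler divergence between the true and simulated data is at most $NK^4\tau^2/(2\nu^2)$. The simulation thus changes the learner's success probability by $o(1)$.

In the noiseless case, take $\tau$ to be the teacher's grid size, so that the simulation is exact. Loss at most $K^{-250/\delta^2}$ against $\widetilde f^*$ then implies loss at most $K^{-220/\delta^2}$ against $f^*$.

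In both cases, suppose the learner reaches loss $K^{-250/\delta^2}$ with probability $\pi_d$. By Lemmas C.1 and 5.2, Algorithm 1 is a solver with $\mathbb P_0(\mathcal E)\ge\pi_d-o(1)$. By (5.1), $\pi_d\to0$. The solver knows $\mathbf A$ and $\mathbf B$, so it may also pass them to the learner. $\square$

*Proof of Theorem 4.5.* We use the same simulation and assume that $\mathbf A$ is regular. If $\mathcal L(f)\le K^{-1-\delta}$, Lemma 5.3 gives

$$\|\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t}\|_F\le K^{-\delta/2}\log^{3/2}K\le K^{-\delta/3}.$$

This is a certificate of type (II), so the first claim follows from (5.1).

For the second claim, set $t_j=1$ if some column of $\mathbf W$ is within $1/5$ of $\mathbf a_j$, and $t_j=-1$ otherwise. Suppose $\operatorname{dist}(\mathbf W,\mathbf W^*)^2\le K/200$. Then at most $K/8$ columns are farther than $1/5$ from their matched teacher neurons. Call these columns bad.

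By regularity, the $2K$ points $\pm\mathbf a_j$ are at mutual distance at least $1/2$. Hence $t_j\ne s_j$ only if the column matched to $j$ is bad, or some bad column is within $1/5$ of $\mathbf a_j$. Each bad column accounts for at most two indices, so $\mathbf t$ has at most $K/4$ errors and $\mathcal R$ occurs. By (5.1), this has probability $o(1)$.

For the last claim, let $\varepsilon=K^{-2c_1-4}$. Use Lemma 4.3 to find a network with loss at most $\varepsilon/9$. Then search for a width-$K$ network within $L^2$ distance $2\sqrt\varepsilon/3$ of it. One exists, namely $f^*$, and any such network has loss at most $\varepsilon$. Let $\mathbf t$ be given by Lemma 5.3.

For each fixed $\mathbf t'\ne\mathbf s$, the coordinates of $\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t'}$ are independent Gaussians of variance at least $4/d$. The probability that some $\mathbf t'\ne\mathbf s$ has $\|\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t'}\|_F^2\le K\varepsilon\log^3K$ is therefore at most

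$$2^K\big(dK\varepsilon\log^3K\big)^{d/2}\le\big(K^{-1}\log^{3/2}K\big)^d\to0.$$

So $\mathbf t=\mathbf s$ with high probability, and then $\operatorname{dist}(\mathbf W,\mathbf W^*)^2\le\varepsilon\log^3K\le1/K$. $\square$

## 6 Conclusions and Future Work

For random one-hidden-layer ReLU teachers, the width needed for efficient training exceeds the width needed for representation, and we have determined the difference. The obstruction is the orientation of the neurons. Extra neurons remove it by supplying the missing linear term, as a linear skip connection would.

Our proof needs $K\gtrsim d\log d$, so that $K$ signs carry more information than a point of the hidden lattice. It leaves the range $d<K\lesssim d\log d$ open. Other open questions are the best loss attainable at each width between $K$ and $K+r^*$, and the corresponding thresholds for deep networks.

## A Proofs of Technical Lemmas in Section 5

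### A.1 Proof of Lemma 5.2

The decoder follows a random half circle and compares the jumps in the Jacobians of the two networks. Set

$$\varepsilon=K^{-220/\delta^2},\quad\alpha=\eta K^{-4-3/\delta},\quad L=\lceil K^4/\alpha\rceil,\quad h=\frac1{K^2L},\quad\zeta=\frac{2\sqrt{d\varepsilon}}{h^{3/2}}.$$

Since $1/h\le2K^{10+3/\delta}/\eta$ and $\varepsilon\le\eta^7K^{-80/\delta}$, we have

$$K^2\zeta/h=o(\eta).\tag{A.1}$$

Discard student neurons with $\mathbf u_i=\mathbf 0$. Let $\mathcal U$ be the list of all $\mathbf a_j$ and $\mathbf u_i$, which has at most $3K$ members. Draw independent $\mathbf g,\mathbf g'\sim N(\mathbf 0,\mathbf I_d)$ and put

$$\mathbf z_l=\mathbf g\cos(\pi l/L)+\mathbf g'\sin(\pi l/L),\qquad l=0,\dots,L.$$

Each $\mathbf z_l$ is standard Gaussian, and $\mathbf z_L=-\mathbf z_0$. For $\mathbf u\in\mathcal U$, the sign of $\mathbf u^\top\mathbf z_l$ almost surely changes at exactly one step $l-1\to l$. Call this step $\ell(\mathbf u)$, and let $\omega(\mathbf u)=\operatorname{sign}(\mathbf u^\top\mathbf z_L)$.

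**Two good events.** We claim that the following hold with high probability.

(G1) Any two members of $\mathcal U$ with the same step make an angle whose sine is at most $\alpha$.

(G2) For all $l$, we have $\|\nabla(f-f^*)(\mathbf z_l)\|_F\le\zeta$ and $|\bar{\mathbf u}^\top\mathbf z_l|>h$ for every $\mathbf u\in\mathcal U$. Also $\|\mathbf z_L\|\le K$.

For (G1), let $\mathbf u,\mathbf u'$ make an angle $\phi$ with $\sin\phi>\alpha$. Consider the planar Gaussian vectors $\mathbf p=(\bar{\mathbf u}^\top\mathbf g,\bar{\mathbf u}^\top\mathbf g')$ and $\mathbf p'=(\bar{\mathbf u}'^\top\mathbf g,\bar{\mathbf u}'^\top\mathbf g')$. If the two steps coincide, the component of $\mathbf p'$ orthogonal to $\mathbf p$ has size at most $\pi\|\mathbf p'\|/L$. That component has law $N(0,\sin^2\phi)$. The probability of a coincidence is thus at most

$$K/(L\alpha)+\mathbb P(\|\mathbf p'\|>K/\pi)=O(K^{-3}).$$

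A union bound over pairs proves (G1).

For (G2), let $\mathbf z$ be standard Gaussian. Except with probability $3Kh$, all $|\bar{\mathbf u}^\top\mathbf z|$ exceed $h$, so $f-f^*$ is linear on the ball of radius $h$ about $\mathbf z$. By Markov's inequality, $\|(f-f^*)(\mathbf z)\|\le\sqrt{\varepsilon/h}$ except with probability $h$. Shifting one coordinate of $\mathbf z$ by $h$ changes its law by at most $h$ in total variation. So the same bound holds at each of the $d$ shifted points except with probability $2h$.

Taking differences bounds the Jacobian by $\zeta$. The total failure probability over all $l$ is at most $6Kh(L+1)=O(1/K)$. Finally, $\|\mathbf z_L\|\le K$ with high probability. From now on, assume (G1) and (G2).

**Comparing Jacobians.** We have $\nabla f(\mathbf z)=\sum_i\mathbf v_i\mathbf u_i^\top\mathbb 1\{\mathbf u_i^\top\mathbf z>0\}$. Adding the Jacobians at $\mathbf z_0$ and $\mathbf z_L$ gives

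$$\Big\|\sum_i\mathbf v_i\mathbf u_i^\top-\mathbf S_{\mathbf s}\Big\|_F\le2\zeta.\tag{A.2}$$

By (G1) and regularity, the steps $\ell(\mathbf a_j)$ are distinct. Call them teacher steps. Let $U_l=\{i:\ell(\mathbf u_i)=l\}$ and $\mathbf G_l=\sum_{i\in U_l}\omega(\mathbf u_i)\mathbf v_i\mathbf u_i^\top$. Subtracting consecutive Jacobians, and using $\omega(\mathbf w_j^*)\mathbf w_j^*=\omega(\mathbf a_j)\mathbf a_j$, gives

$$\|\mathbf G_{\ell(\mathbf a_j)}-\omega(\mathbf a_j)\mathbf b_j\mathbf a_j^\top\|_F\le2\zeta,\qquad\|\mathbf G_l\|_F\le2\zeta\ \text{ at all other steps}.\tag{A.3}$$

In particular, $U_l$ is nonempty at every teacher step.

For nonempty $U_l$, let $\chi_l$ be the majority value of $\omega(\mathbf u_i)$ on $U_l$, breaking ties arbitrarily. Let $M_l\subseteq U_l$ contain the indices with the opposite value, and let $M=\bigcup_lM_l$. Then

$$\sum_{i\in U_l}\mathbf v_i\mathbf u_i^\top=\chi_l\mathbf G_l+2\sum_{i\in M_l}\mathbf v_i\mathbf u_i^\top.$$

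Define $t_j=\chi_{\ell(\mathbf a_j)}\omega(\mathbf a_j)$. Summing over the at most $2K$ nonempty steps and using (A.2) and (A.3), we obtain

$$\Big\|\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t}-2\sum_{i\in M}\mathbf v_i\mathbf u_i^\top\Big\|_F\le6K\zeta.\tag{A.4}$$

**Fixed output layer.** Let $F=\{j:|U_{\ell(\mathbf a_j)}|\ge2\}$ and $\boldsymbol\Pi=1$. Then $|F|\le m-K\le(1-\delta)d$. Since $\mathbb Ef=\sum_i\|\mathbf u_i\|/\sqrt{2\pi}$,

$$\sum_i\|\mathbf u_i\|\le\sum_j\|\mathbf a_j\|+\sqrt{2\pi\mathcal L(f)},\tag{A.5}$$

and the right side is at most $3K$.

If $i\in M$ lies in the step of $\mathbf a_j$, then $j\in F$, and (G1) gives $\|\mathbf P_F^\perp\mathbf u_i\|\le\alpha\|\mathbf u_i\|$. At a step $l$ that is not a teacher step, (G2) and (A.3) give

$$h\sum_{i\in U_l}\|\mathbf u_i\|\le\sum_{i\in U_l}|\mathbf u_i^\top\mathbf z_L|=\mathbf G_l\mathbf z_L\le2K\zeta.$$

At most $K$ such steps are nonempty. By (A.4) and (A.1),

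$$\|(\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t})\mathbf P_F^\perp\|_F\le6K\zeta+6K\alpha+4K^2\zeta/h\le\eta.$$

**Trained output layer.** Let $F$ contain those $j$ whose step $l$ has a tie, meaning $2|M_l|=|U_l|$. For each $j\in F$ choose $i(j)\in M_{\ell(\mathbf a_j)}$, and put $M'=M\setminus\{i(j):j\in F\}$.

A teacher step contributes at most $|U_l|-1$ to $|F|+2|M'|$, and any other step contributes at most $|U_l|$. Hence $|F|+2|M'|\le m-K$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of $\{\mathbf v_i:i\in M'\}$. Then

$$|F|+2\rho\le(1-\delta)\min\{2q,d\},$$

which gives both size conditions in (I).

Let $\mathbf A_F$ have columns $\mathbf a_j$ for $j\in F$. Let $\mathbf A_F'$ have as columns their projections onto the lines spanned by the $\mathbf u_{i(j)}$. By (G1), $\|\mathbf A_F'-\mathbf A_F\|_F\le K\alpha$. So $\mathbf A_F'$ has smallest singular value at least $K^{-3/\delta}/2$. By (A.4), there are matrices $\mathbf C$ and $\mathbf E$ with

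$$\boldsymbol\Pi(\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t})=\mathbf C\mathbf A_F'^\top+\mathbf E,\qquad\|\mathbf E\|_F\le6K\zeta.$$

The left side has norm at most $4K\sqrt q\le K^2$. Thus $\|\mathbf C\|_F\le4K^{2+3/\delta}$, however large the student weights are. Since $\mathbf A_F^\top\mathbf P_F^\perp=\mathbf 0$,

$$\|\boldsymbol\Pi(\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t})\mathbf P_F^\perp\|_F\le4K^{3+3/\delta}\alpha+6K\zeta\le\eta.$$

In both settings, $(\mathbf t,F,\boldsymbol\Pi)$ was computed from $\mathbf A$, $f$ and the half circle alone. $\square$

### A.2 Proof of Lemma 5.3

Discard zero student neurons. The Hermite expansion of $\sigma$ gives

$$\mathcal L(f)=\sum_{p\ge0}\widehat\sigma_p^2\|\boldsymbol\Theta_p\|_F^2,\qquad\boldsymbol\Theta_p=\sum_i\|\mathbf u_i\|\bar{\mathbf u}_i^{\otimes p}-\sum_j\|\mathbf w_j^*\|(\bar{\mathbf w}_j^*)^{\otimes p}.$$

Here $\widehat\sigma_1=1/2$, and for even $p\ge2$,

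$$\widehat\sigma_p^2=\frac{2^{-p}}{2\pi(p-1)^2}\binom p{p/2}\ge\frac{p^{-5/2}}9.$$

Choose an even $p=O(\log K)$ with $(3/4)^{(p-1)/2}\le\varepsilon/K^2$. Then $\|\boldsymbol\Theta_p\|_F^2=O(\varepsilon\log^{5/2}K)$. Since $p$ is even, we may replace $\mathbf w_j^*$ by $\mathbf a_j$ in $\boldsymbol\Theta_p$.

Assign each student neuron $i$ to an index $j(i)$ that maximizes $|\bar{\mathbf u}_i^\top\bar{\mathbf a}_j|$. For $j\ne l$, regularity gives $(\bar{\mathbf u}_i^\top\bar{\mathbf a}_j)^2+(\bar{\mathbf u}_i^\top\bar{\mathbf a}_l)^2\le3/2$. So $(\bar{\mathbf u}_i^\top\bar{\mathbf a}_j)^2\le3/4$ whenever $j\ne j(i)$. Define

$$\mathbf e_j=\sum_{i:\,j(i)=j}(\bar{\mathbf u}_i^\top\bar{\mathbf a}_j)^{p-1}\mathbf u_i-\mathbf a_j.$$

By (A.5), the contraction of $\boldsymbol\Theta_p$ with $\bar{\mathbf a}_j^{\otimes(p-1)}$ is within $5\varepsilon/K$ of $\mathbf e_j$. The Gram matrix of the tensors $\bar{\mathbf a}_j^{\otimes(p-1)}$ has norm at most $1+K2^{-(p-1)}\le2$. Therefore

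$$\sum_j\|\mathbf e_j\|^2\le4\|\boldsymbol\Theta_p\|_F^2+50\varepsilon^2/K=O(\varepsilon\log^{5/2}K).$$

In particular, $\|\mathbf e_j\|\le K^{-1/2}<\|\mathbf a_j\|$, so every $j$ is assigned a student neuron. There are at most $K$ student neurons, so the assignment is a bijection.

Relabel so that $j(i)=i$, and write $\bar{\mathbf u}_j^\top\bar{\mathbf a}_j=t_j\kappa_j$ with $t_j=\pm1$ and $\kappa_j>0$. Then $t_j\kappa_j^{p-1}\mathbf u_j=\mathbf a_j+\mathbf e_j$. So $\mathbf a_j$ is within $\|\mathbf e_j\|$ of the line through $\mathbf u_j$, and $1-\kappa_j^2\le4\|\mathbf e_j\|^2$. It follows that $\kappa_j^{-(p-1)}=1+O(p\|\mathbf e_j\|^2)$, and hence $\|\mathbf u_j-t_j\mathbf a_j\|\le2\|\mathbf e_j\|$. This proves the first bound.

The degree-one term gives $\|\sum_j\mathbf u_j-\sum_js_j\mathbf a_j\|\le2\sqrt\varepsilon$. By the Cauchy–Schwarz inequality,

$$\|\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t}\|_F\le2\sqrt\varepsilon+2\sum_j\|\mathbf e_j\|=O\big(\sqrt{K\varepsilon}\log^{5/4}K\big).\qquad\square$$

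### A.3 Proof of Lemma 5.4

By Poisson summation, the density of $\sqrt kG\bmod1$ at $z$ is

$$1+2\sum_{l\ge1}e^{-2\pi^2kl^2}\cos(2\pi lz)\in[1-e^{-k},\,1+e^{-k}].\tag{A.6}$$

So the event defining $\mu$ has probability at least $\beta/2$, and $\mu$ can be sampled in polynomial time with negligible failure probability. On that event, $G/\sqrt d$ is within $\lambda\beta(1+|\xi|)$ of $\lambda\mathbb Z$. The conditional probability that $1+|\xi|>d$ is at most $(4/\beta)e^{-(d-1)^2/2}$. A union bound proves the second claim.

For $0\le i\le n$, let $H_i$ be the law of $K$ columns drawn independently given a Haar matrix $\mathbf Q$, with

$$\mathbf Q^\top\mathbf a_j\sim\mu^{\otimes i}\otimes N(\mathbf 0,\mathbf I_{d-i}/d).$$

The two laws in the lemma are $H_0$ and $H_n$. It suffices to bound the advantage between $H_i$ and $H_{i+1}$ for each $i<n$.

Given samples from the problem in Assumption 4.1, keep those whose second component lies in $[0,\beta]$. Among $\lceil K^2/\beta\rceil$ samples, at least $K$ are kept except with negligible probability. For each kept vector $\mathbf g$, concatenate $i$ fresh draws from $\mu$, the vector $\mathbf g/\sqrt d$, and $d-i-k$ fresh $N(0,1/d)$ variables. Apply one Haar matrix to all the resulting vectors.

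If the second components are uniform, the result has law $H_i$. For CLWE samples, the component of $\mathbf g/\sqrt d$ along $\boldsymbol\theta$ has law $\mu$, and its orthogonal part is an independent Gaussian. By invariance of Haar measure, the result then has law $H_{i+1}$. All sizes are polynomial in $k$, so Assumption 4.1 makes the advantage negligible. $\square$

### A.4 Proof of Lemma 5.5

Fix $\mathbf Q$, $\mathbf A$, $\mathbf B$ and the solver's coins. We may assume that $\max_j\|\mathbf a_j\|\le2$ and that the approximation in Lemma 5.4 holds. The vector $\mathbf s$ is still uniform.

**Counting the solver's inputs.** A row of $\mathbf Y$ has the form $\mathbf y=\sum_j\pm\widetilde{\mathbf a}_j\in\tau\mathbb Z^d$. It is within $K\sqrt d\,\tau/2$ of the corresponding sum $\mathbf y'=\sum_j\pm\mathbf a_j$, and $\|\mathbf y'\|\le2K$. We count its possible values in three stages.

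1. The vector $\mathbf Q_1^\top\mathbf y'$ is within $K\beta d^{3/2}\le\tau$ of a point $\mathbf z_1\in\lambda\mathbb Z^n$. There are at most $(5K/\lambda)^n\le K^{2d}$ choices of $\mathbf z_1$.
2. The vector $\mathbf Q_2^\top\mathbf y'$ is within $\sqrt k\,\tau$ of a point $\mathbf z_2\in\tau\mathbb Z^k$. There are at most $(5K/\tau)^k=K^{o(d)}$ choices of $\mathbf z_2$.
3. The row $\mathbf y$ is a point of $\tau\mathbb Z^d$ within $K\sqrt d\,\tau$ of $\mathbf Q_1\mathbf z_1+\mathbf Q_2\mathbf z_2$. This leaves at most $(2K\sqrt d+1)^d\le K^{3d/2}$ choices.

So, whatever the constant $c'$, the matrix $\mathbf Y$ takes at most $K^{4qd}\le e^{K/50}$ values as $\mathbf s$ varies. The solver therefore has at most $e^{K/50}$ possible outputs.

By Hoeffding's inequality, a fixed $\mathbf t$ agrees with $\mathbf s$ in at least $5K/8$ coordinates with probability at most $e^{-K/32}$. A union bound gives $\mathbb P_1(\mathcal R)\to0$.

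**Spanning.** Let $\mathcal H$ be the family of proper subspaces of $\mathbb R^q$ spanned by sign vectors, including $\{\mathbf 0\}$. It has at most $2^{q^2}=e^{o(K)}$ members, and each contains at most half of $\{\pm1\}^q$. By Hoeffding's inequality, with high probability every $H\in\mathcal H$ misses at least $K/3$ of the $\mathbf b_j$. For a fixed output layer this is automatic. Assume it holds.

Fix $H\in\mathcal H$ and a possible output with $|F|\le d$. At least $K/4$ indices $j\notin F$ have $\mathbf b_j\notin H$. The probability that fewer than $K/16$ of them have $t_j\ne s_j$ is at most $e^{-K/32}$. Take a union bound over outputs and subspaces. Outside an event of probability $o(1)$, the event $\mathcal E$ then implies

$$|\{j\in D:\mathbf b_j\notin H\}|\ge K/16\qquad\text{for all }H\in\mathcal H.$$

Under $\mathbb P_1$, the draws defining $J$ are independent of everything else. Reveal them one at a time. While the vectors $\mathbf b_j$ collected from $D$ span a proper subspace, the next draw enlarges that span with probability at least $1/16$. Since $q\le d$, the event $\mathcal S$ fails with probability at most $\mathbb P(\mathrm{Bin}(32d,1/16)<d)=o(1)$. $\square$

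### A.5 Proof of Lemma 5.6

We show that, with high probability, no output at all satisfies both $\mathcal E$ and $\mathcal S$. Fix $\mathbf Q,\mathbf B,\mathbf s,J$ and the lattice columns, and assume the approximation in Lemma 5.4. For $I\subseteq[K]$, put

$$\mathbf Z_I=\sum_{j\in I}s_j\mathbf b_j\mathbf a_j^\top\mathbf Q_1\in\mathbb R^{q\times n}.$$

Let $\mathbb T=\mathbb R/\lambda\mathbb Z$. We use two facts.

First, the vectors $s_j\mathbf b_j$ are integral, so lattice columns nearly vanish modulo $\lambda$. For every $D\subseteq[K]$,

$$\mathbf Z_D-\mathbf Z_{D\cap J}\ \text{ is within Frobenius distance }K\beta d\sqrt{qd}\le\eta\text{ of }\lambda\mathbb Z^{q\times n}.\tag{A.7}$$

This lets us take a union bound over the at most $2^{32d}$ sets $D\cap J$, instead of the $2^K$ sets $D$.

Second, suppose $I\subseteq J$ and $\{\mathbf b_j:j\in I\}$ spans $\mathbb R^q$. Then, given all columns outside $I$,

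$$\mathbf Z_I\bmod\lambda\ \text{ has density at most }2\text{ relative to the uniform law on }\mathbb T^{q\times n}.\tag{A.8}$$

Indeed, by (A.6), the coordinates of $\mathbf Q_1^\top\mathbf a_j\bmod\lambda$ for $j\in I$ have joint density at most $(1+e^{-k})^{32d^2}\le2$. The map $(z_j)\mapsto\sum_{j\in I}s_j\mathbf b_jz_j$ is a surjective homomorphism from $\mathbb T^I$ to $\mathbb T^q$, so it maps the uniform law to the uniform law. Applying it to each of the $n$ coordinates gives (A.8).

**Type (II).** Here $\|\mathbf Z_D\|_F\le K^{-\delta/3}/2$. By (A.7), $\mathbf Z_{D\cap J}$ is within $K^{-\delta/3}$ of $\lambda\mathbb Z^n$. A ball of radius $R$ in $\mathbb R^n$ has volume at most $(R\sqrt{2\pi e/n})^n$. By (A.8), the probability that this happens for some spanning subset of $J$ is at most

$$2^{32d+1}\big(6\sqrt k\,K^{-\delta/3}\big)^n\to0.$$

**Type (I).** Let $\boldsymbol\Delta=\sum_{j\in D}s_j\mathbf b_j\mathbf a_j^\top$. On $\mathcal E$ we have $\|\boldsymbol\Delta\|_F\le K^2$. Since $(\mathbf S_{\mathbf s}-\mathbf S_{\mathbf t})\mathbf P_F^\perp=2\boldsymbol\Delta\mathbf P_F^\perp$, we also have $\|\boldsymbol\Pi\boldsymbol\Delta\mathbf P_F^\perp\|_F\le\eta$. Thus $\mathbf Z_D=\boldsymbol\Delta\mathbf Q_1$ is within $\eta$ of

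$$(\boldsymbol\Delta-\boldsymbol\Pi\boldsymbol\Delta\mathbf P_F^\perp)\mathbf Q_1=\boldsymbol\Delta(\mathbf I-\mathbf P_F^\perp)\mathbf Q_1+(\mathbf I-\boldsymbol\Pi)\boldsymbol\Delta\mathbf P_F^\perp\mathbf Q_1.$$

The rows of the first summand lie in $V=\operatorname{span}\{\mathbf Q_1^\top\mathbf a_j:j\in F\}$, and the second summand has rank at most $\rho$. So this matrix belongs to

$$\mathcal C=\big\{\mathbf X\in\mathbb R^{q\times n}:\ \|\mathbf X\|_F\le K^2,\ \ \operatorname{rank}(\mathbf X|_{V^\perp})\le\rho\big\}.$$

We now cover $\mathcal C$. Let $v=\dim V\le|F|$. In an orthonormal basis adapted to $V$, write $\mathbf X=[\mathbf X_1,\mathbf X_2]$, where $\mathbf X_2$ has $n-v$ columns and rank at most $\rho$.

There are $\rho$ rows of $\mathbf X_2$ that express all its other rows with coefficients in $[-1,1]$. To find them, take a row basis of maximal volume, apply Cramer's rule, and add arbitrary rows if the rank is below $\rho$. Once these rows are chosen, $\mathbf X$ is described by

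$$qv+\rho(n-v)+\rho(q-\rho)=qn-\Gamma$$

parameters in $[-K^2,K^2]$, where

$$\Gamma=(q-\rho)(n-v-\rho)\ge\delta q(\delta d-k)\ge\delta^2qd/2.$$

This is the step that uses the restriction on the width. Rounding every parameter toward zero to a multiple of $\eta K^{-4}$ moves each entry by at most $2q\eta/K^2$, and so moves $\mathbf X$ by at most $\eta$. Hence $\mathcal C$ has an $\eta$-cover of size at most $2^q(3K^6/\eta)^{qn-\Gamma}$.

Put $I=D\cap J$. By (A.7), $\mathbf Z_I$ is entrywise within $3\eta$ of a point of the cover, modulo $\lambda$. The cover depends only on $\rho$ and the columns in $F$, and $F\cap I=\emptyset$. So (A.8) applies with the cover held fixed. For fixed $(F,\rho,I)$, using $6/\lambda\le K$, the probability is at most

$$2^{q+1}(3K^6/\eta)^{qn-\Gamma}(K\eta)^{qn}\le2^{q+1}(3K^7)^{qd}\,\eta^{\delta^2qd/2}.$$

There are at most $K^d\cdot q\cdot2^{32d}$ triples $(F,\rho,I)$. The total probability is at most

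$$K^{9qd}\,\eta^{\delta^2qd/2}=K^{-qd}\to0.\qquad\square$$

## B Proofs of Auxiliary Results in Section 4

### B.1 Proof of Lemma 4.3

For a fixed output layer, divide the labels by $2K$ and apply Lemma C.2.

For a trained output layer, let $l=\lceil3c\rceil$ and $p=2l+2$. The correlation of $\mathbf y$ with the order-$p$ Hermite tensor of $\mathbf x$ is a known nonzero multiple of

$$\sum_j\bar{\mathbf a}_j^{\otimes l}\otimes\bar{\mathbf a}_j^{\otimes l}\otimes\big(\|\mathbf a_j\|\,\mathbf b_j\otimes\bar{\mathbf a}_j^{\otimes2}\big).$$

By Chebyshev's inequality, polynomially many samples estimate this tensor to any inverse-polynomial accuracy. With high probability, all inner products between distinct $\bar{\mathbf a}_j$ are at most $d^{-0.4}$ in absolute value. The first two factor matrices then have condition number $1+o(1)$, and the third factors are pairwise nearly orthogonal.

Lemma C.3 recovers each summand to any inverse-polynomial accuracy. Tracing out $2l$ indices leaves $\|\mathbf a_j\|\mathbf b_j\otimes\bar{\mathbf a}_j\bar{\mathbf a}_j^\top$. This yields $\mathbf b_j$ and an estimate of a vector $\mathbf a_j'\in\{\pm\mathbf a_j\}$. By (3.2),

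$$f^*(\mathbf x)=\sum_j\mathbf b_j\sigma(\mathbf a_j'^\top\mathbf x)+\mathbf R\mathbf x,\qquad\mathbf R=\mathbb E[\mathbf y\mathbf x^\top]-\frac12\sum_j\mathbf b_j\mathbf a_j'^\top,$$

and $\mathbf R$ can also be estimated. Since $z=\sigma(z)-\sigma(-z)$, each row of $\mathbf R$ costs two neurons, for a total of $2q$.

Alternatively, choose $d$ of the vectors $\mathbf a_j'$ at random. With high probability their smallest singular value is at least $d^{-3}$, by the distance bound in the proof of Lemma C.1. Expand $\mathbf R=\sum_j\mathbf c_j\mathbf a_j'^\top$ in these vectors. Each term contributes $\mathbf c_j\sigma(\mathbf a_j'^\top\mathbf x)-\mathbf c_j\sigma(-\mathbf a_j'^\top\mathbf x)$. Its first part merges with an existing neuron, so the total cost is $d$ neurons. Both constructions amplify estimation errors by at most a polynomial factor. $\square$

### B.2 Proof of Corollary 4.7

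Write $\widehat{\mathbb E}$ for the sample mean. Let $\Delta_N$ be the supremum over unit vectors $\mathbf u,\mathbf u'$ of

$$\big|(\widehat{\mathbb E}-\mathbb E)[\sigma(\mathbf u^\top\mathbf x)\sigma(\mathbf u'^\top\mathbf x)]\big|+\big|\widehat{\mathbb E}[\epsilon\,\sigma(\mathbf u^\top\mathbf x)]\big|.$$

The summands are sub-exponential with norm $O(1+\nu)$. With high probability, both averages are $O((1+\nu)d)$-Lipschitz in $\mathbf u,\mathbf u'$. Bernstein's inequality on a $1/N$-net therefore gives $\Delta_N=O((1+\nu)\sqrt{d\log N/N})$ with high probability. For a large enough polynomial $N$, this is at most $\varepsilon/(260K^2)$.

Let $\Lambda=\sum_i\|\mathbf u_i\|+\sum_j\|\mathbf a_j\|$. By (A.5) and regularity, $\Lambda\le4K+\sqrt{2\pi\mathcal L(f)}$. By homogeneity of $\sigma$, every student satisfies

$$\widehat{\mathcal L}_N(f)-\widehat{\mathcal L}_N(f^*)\ge\mathcal L(f)-\Delta_N(\Lambda^2+2\Lambda)\ge\frac{\mathcal L(f)}2-65K^2\Delta_N\ge\frac{\mathcal L(f)}2-\frac\varepsilon4.$$

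Theorems 4.2 and 4.5 give $\mathcal L(f)>\varepsilon$ with high probability, which completes the proof. $\square$

## C Additional Lemmas

**Lemma C.1.** Under (3.1), a matrix $\mathbf A$ with i.i.d. $N(0,1/d)$ entries is regular with high probability.

*Proof.* Each norm or inner-product condition fails with probability $e^{-\Omega(d)}$, and there are polynomially many of them. A column lies within $x/\sqrt d$ of a fixed subspace of codimension $r$ with probability at most $x^r$. Take $x=K^{-2/\delta}$ and $r\ge\delta d$. A union bound over at most $K^{d+1}$ choices shows that, with high probability, every column is at distance at least $x/\sqrt d$ from the span of any $(1-\delta)d$ others.

The smallest singular value of a matrix with at most $d$ columns is at least $d^{-1/2}$ times the least distance from a column to the span of the rest. So it is at least $x/d\ge K^{-3/\delta}$. $\square$

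**Lemma C.2** (Zheng, 2026, Theorem 2.2). Let $\mathbf x\sim N(\mathbf 0,\mathbf I_d)$ and $\mathbb E[y\mid\mathbf x]=g(\mathbf x)=\sum_{j\le K}\sigma(\mathbf w_j^\top\mathbf x)$, where $\sum_j\|\mathbf w_j\|\le1$ and $\mathbb E(y-g(\mathbf x))^2\le\nu^2$. For $\varepsilon,\pi_0\in(0,1/10)$, there is an algorithm that uses $(1+\nu^2)\,\mathrm{poly}(d,K,1/\varepsilon,\log(1/\pi_0))$ samples and real-arithmetic operations. With probability at least $1-\pi_0$, it returns a sum of at most $K+\min\{K,d\}$ ReLU neurons whose squared $L^2$ distance from $g$ is at most $\varepsilon$.

**Lemma C.3** (Bhaskara et al., 2014). Let $\mathbf T=\sum_{j\le K}\mathbf p_j\otimes\mathbf p_j'\otimes\mathbf p_j''$ have dimensions polynomial in $d$, with all factor norms between inverse-polynomial and polynomial bounds. Suppose the first two factor matrices have full column rank and polynomial condition number. Suppose also that the lines spanned by the $\mathbf p_j''$ have inverse-polynomial angular separation. Given $\mathbf T$ with entrywise error at most $\varepsilon/\mathrm{poly}(d)$, a polynomial-time algorithm recovers every rank-one summand to error $\varepsilon$, up to ordering, with high probability.
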